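# Locally minimax χ²-errors of smooth Barron-type density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, in expected χ²-divergence, of a density $f$ on $[0,1]^d$ which is Hölder of order $\beta>0$ and may have arbitrary zeros. For all $d$ and $\beta$, we show that the local minimax risk at $f$ equals a quantization functional of $f$, up to constants. One smooth estimator, which needs only an upper bound on $\beta$, attains this risk at all such densities with no logarithmic loss. We evaluate the functional explicitly when $d=1$ or $\beta\le 2$. For univariate densities with bounded second derivative, the bound $O(n^{-3/4})$ known for the polygonal Barron estimator when $1/f$ is bounded is thereby replaced by $O(n^{-4/5})$ when $\int f^{-1/5}<\infty$. This condition is also necessary for the local minimax risk to be of that order.

**Key Words:** Barron-type density estimators, expected χ²-divergence, vanishing densities, local minimax risk, adaptation.

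**AMS subject classification:** 62G07.

## 1 Introduction

The estimator of Barron (1988) shrinks a histogram $f_n$ towards a reference distribution $\nu$. With $n$ observations and $m$ cells of equal $\nu$-measure, its density with respect to $\nu$ is
$$(1-a_n)f_n+a_n,\qquad a_n=\frac{m}{n+m}.\tag{1.1}$$
The shrinkage protects it under error criteria that punish underestimation.

To define these criteria, let $u,v$ be nonnegative and $\nu$-integrable, and put
$$\chi^2(u,v)=\int\frac{(u-v)^2}{v}\,d\nu,\qquad H^2(u,v)=\int(\sqrt u-\sqrt v)^2\,d\nu .$$
Always $H^2\le\chi^2$. For probability densities, the information divergence $D(u,v)=\int u\ln(u/v)\,d\nu$ lies between the two. In the other direction,
$$\frac{(u-v)^2}{v}\le(1+\sqrt K)^2(\sqrt u-\sqrt v)^2\quad\text{wherever } u\le Kv.\tag{1.2}$$

Consistency of (1.1) was proved by Barron, Györfi and van der Meulen (1992) for $D$, and by Györfi, Liese, Vajda and van der Meulen (1998) for $\chi^2$. Beirlant, Berlinet, Biau and Vajda (2002) replaced the histogram by a frequency polygon. Their Theorem 4.1 gives an expected χ²-error $O(n^{-3/4})$ for a twice continuously differentiable density $f$ on the unit interval with $f'$, $f''$ and $1/f$ bounded. They left other smoothers and the multivariate case open.

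When $f$ has a known positive lower bound, truncating an $L_2$-optimal estimator gives the classical rate $n^{-2\beta/(2\beta+d)}$. For the information divergence, see Barron and Sheu (1991) and Yang and Barron (1999). The real difficulty lies in the small values of $f$, whose effect on worst-case Hellinger rates goes back to Birgé (1986). The closest work on rates that depend on $f$ is that of Patschkowski and Rohde (2016). They treat pointwise loss for $\beta\le2$, adapt up to logarithms, and observe that the value $f(x)$ seems insufficient to describe the rate when $\beta>2$. Ray and Schmidt-Hieber (2016) reach larger $\beta$ in a white noise model under a flatness restriction. Norets and Petterson (2026) obtain Hellinger rates when $\sqrt f$ is smooth. For unbounded likelihood ratios, sharp rates are also known for finite mixtures in information divergence (Compton et al. 2026) and for finite alphabets in χ²-divergence (Kamath et al. 2015, Louati 2025).

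The general entropy and aggregation bounds available for $H^2$ and $D$ fail for $\chi^2$. Consider the $M$ distributions giving mass $1-1/n$ to $0$ and mass $1/n$ to one point of $\{1,\dots,M\}$. For $n\ge2$, all observations are $0$ with probability at least $1/4$. On this event, the Cauchy–Schwarz inequality shows that any estimate has χ²-error at least $2(\sqrt M-1)/n$ for one of these distributions. The usual price of $M$ candidates is only $(\ln M)/n$.

In this paper $\nu$ is Lebesgue measure on $X=[0,1]^d$, and $X_1,\dots,X_n$ are independent with distribution $\mu$ and density $f$. Let $\underline\beta$ be the largest integer strictly below $\beta$. The class $\mathcal H(\beta,L)$ consists of the densities whose partial derivatives of orders $0,\dots,\underline\beta$ are bounded by $L$, those of order $\underline\beta$ being $(\beta-\underline\beta)$-Hölder with constant $L$. No lower bound is imposed. For a nonempty finite set $Z\subset X$ of *knots*, let $\rho_Z(x)$ be the distance from $x$ to $Z$, and define
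$$J_{n,\beta}(f,Z)=\frac{\#Z}{n}+\int\frac{\rho_Z^{2\beta}}{f+\rho_Z^{\beta}}\,d\nu,\qquad R_{n,\beta}(f)=\inf_Z J_{n,\beta}(f,Z).\tag{1.3}$$

Given an integer $k\ge0$, we construct a smooth estimator $\hat f_n$ such that
$$\mathbf E\chi^2(f,\hat f_n)\le C\,R_{n,\beta}(f)\quad\text{for all }\beta\le k+1,\ L\ge1,\ f\in\mathcal H(\beta,L).$$
No estimator has a smaller order of risk throughout a shrinking neighborhood of $f$, even for $H^2$. When $d=1$ and $\beta=2$,
$$R_{n,2}(f)\asymp n^{-4/5}\int(f+n^{-2/3})^{-1/5}\,d\nu .$$
The construction is theoretical, and we make no claim about its computational cost.

Section 2 defines the estimators and gives two approximation lemmas. Section 3 treats known smoothness. Section 4 contains the main theorem, the matching lower bound and the evaluation of (1.3). Three lemmas are proved in the appendix.

**Convention** Distances are taken in the maximum norm $|\cdot|$. Unmarked integrals are over $X$ with respect to $\nu$, and $0/0=0$. Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $d,k,\beta,L$. The space of polynomials of degree at most $k$ is $\Pi$, and $q=\dim\Pi$. The word "first" refers to a fixed enumeration.

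## 2 Barron-type estimators with free knots

### 2.1 Construction

A *model* is a compact convex set $\mathcal K$ of densities, lying in a finite-dimensional space of bounded functions and containing the constant $1$. Let $dg$ be Lebesgue measure on its affine hull. From $m$ observations we form
$$p_{\mathcal K}(x)=\frac{\int_{\mathcal K}g(x)\prod_{i=1}^m g(X_i)\,dg}{\int_{\mathcal K}\prod_{i=1}^m g(X_i)\,dg}.\tag{2.1}$$
Every relative interior point of $\mathcal K$ has the form $(1-a)g+a$ with $g\in\mathcal K$ and $a>0$. Hence $p_{\mathcal K}$ is a well defined, positive element of $\mathcal K$. When $\mathcal K$ consists of all histograms on a uniform partition, (2.1) is exactly Barron's estimator. In general it is the Bayes rule behind the universal portfolio of Cover (1991).

#### 2.1.1 The case of known smoothness

Fix $n$ and $0<\beta\le k+1$. For a set $Z$ of knots, put $\alpha=\beta(1+\ln\#Z)$ and
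$$r_z(x)=\big(\|x-z\|_2^2+n^{-2/\beta}\big)^{1/2},\qquad w_z=\frac{r_z^{-\alpha}}{\sum_{y\in Z}r_y^{-\alpha}},\qquad \zeta_Z=\sum_{z\in Z}w_zr_z^\beta .$$
Such weights are due to Shepard (1968), and were combined with Taylor polynomials by Farwig (1986). Let $V_Z$ be the span of $\zeta_Z$ and of the functions $w_zP$, $z\in Z$, $P\in\Pi$. The densities in $V_Z$ form a model $\mathcal K_Z$ of dimension at most $q\,\#Z$.

For a density $u$, let $Z_{n,\beta}(u)$ be the first set of rational knots with $J_{n,\beta}(u,Z)\le2R_{n,\beta}(u)$. Put $\hat f_{1,\beta}=1$. For $n\ge2$ and $n'=\lfloor n/2\rfloor$, define recursively
$$\hat f_{n,\beta}=p_{\mathcal K_Z},\qquad Z=Z_{n,\beta}(\hat f_{n',\beta}),\tag{2.2}$$
where $\hat f_{n',\beta}$ uses $X_1,\dots,X_{n'}$ and (2.1) uses the remaining observations. These estimators are positive and real analytic.

#### 2.1.2 The case of unknown smoothness

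Let $\ell=\lceil\log_2n\rceil$, $M=(k+1)\ell$ and $\beta_j=j/\ell$. The indices $i,j$ run from $1$ to $M$. Take three disjoint blocks of $n_1=\lfloor n/3\rfloor$ observations. If $n_1<4\ell+2$, put $\hat f_n=1$.

*Candidates.* From the first block compute $g_j=\hat f_{n_1,\beta_j}$ and $Z_j=Z_{n,\beta_j}(g_j)$, and set
$$\delta_j=\rho_{Z_j}^{\beta_j}+\frac1n,\qquad G_j=g_j+\delta_j,\qquad t_j=\frac{\#Z_j+\ell^6}{n},\qquad\gamma_j=\frac{\ell^3}{n^2t_j}.$$
From the second block compute $p=p_{\mathcal K}$, where $\mathcal K$ is the convex hull of $1$ and the densities $G_j/\int G_j$. The candidates are
$$u_i=\min\{n,\max(p,g_i,1/n)\}.$$

*Partitions.* For each pair $(i,j)$, divide $X$ into *strata* according to the nearest knot of $Z_j$ (the first one in case of ties) and the values of $\lfloor\log_2u_i\rfloor$ and $\lfloor\log_2\delta_j\rfloor$. For a stratum $S$, put $S_0=S$, $S_{2\ell+1}=\emptyset$ and, for $0\le l<2\ell$,
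$$S_{l+1}=\Big\{x\in S_l:\ \nu(S_l)|P(x)|>2q\int_{S_l}|P|\ \text{ for some }P\in\Pi\Big\}.\tag{2.3}$$
This step resembles the outlier removal of Dunagan and Vempala (2004). Let $\mathcal P_{ij}$ consist of the sets $S_l\setminus S_{l+1}$ of positive measure, over all strata. Then $\#\mathcal P_{ij}\le C\ell^3\#Z_j$.

*Selection.* Write $u_i(A)=\int_Au_i$ and
$$\Delta_{ij}=\sum_{A\in\mathcal P_{ij}}\frac{(\mu(A)-u_i(A))^2}{u_i(A)+\gamma_j}.$$
From the third block take $4\ell+2$ disjoint subsamples of size $\lfloor n_1/(4\ell+2)\rfloor$ and group them in pairs. A pair with empirical measures $\mu',\mu''$ gives the unbiased estimate
$$\sum_{A\in\mathcal P_{ij}}\frac{(\mu'(A)-u_i(A))(\mu''(A)-u_i(A))}{u_i(A)+\gamma_j}.\tag{2.4}$$
Let $\hat\Delta_{ij}$ be the median of these $2\ell+1$ estimates, a device of Nemirovsky and Yudin (1983). In the spirit of Goldenshluger and Lepski (2011), let $\hat\imath$ be the first minimizer of
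$$H^2(u_i,p)+\max_j(\hat\Delta_{ij}-t_j)_+ .\tag{2.5}$$

*The estimator.* As in (1.1), we add a small mass to every cell:
$$v=u_{\hat\imath}+\ell^2\sum_j\gamma_j\sum_{A\in\mathcal P_{\hat\imath j}}\frac{\mathbf 1_A}{\nu(A)},\qquad\text{so that}\quad\int(v-u_{\hat\imath})\le\frac{C\ell^9}{n}.\tag{2.6}$$
Let $\tilde v$ be the first polynomial with rational coefficients such that $\tilde v\ge1/n$ on $X$ and $\int|\tilde v-v|\le n^{-3}$. It exists because $v\ge1/n$, and it serves only to restore smoothness. Finally,
$$\hat f_n=\tilde v\Big/\int\tilde v.\tag{2.7}$$
This estimator depends on $k$, but not on $\beta$ or $L$.

### 2.2 Approximability

Put $\psi(s,y)=s^2/(y+s)$, so that the integrand in (1.3) is $\psi(\rho_Z^\beta,f)$. This function increases in $s$ and decreases in $y$. For $\lambda\ge1$ and $t\ge0$,
$$\lambda\psi(s,y)\le\psi(\lambda s,y)\le\lambda^2\psi(s,y),\qquad\psi(s+t,y)\le\psi(s,y)+t.\tag{2.8}$$
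Also $R_{n,\beta}\ge1/n$, and $R_{n',\beta}\le(n/n')R_{n,\beta}$ for $n'\le n$.

If $f\in\mathcal H(\beta,L)$ and $\beta\le k+1$, Taylor's formula provides $L'=L'(d,k,L)$ and polynomials $T_z\in\Pi$ with
$$f(x)\le L',\qquad|f(x)-T_z(x)|\le L'|x-z|^\beta\qquad(x,z\in X).\tag{2.9}$$
Since $|x-z|\le1$, this property persists when $\beta$ is decreased.

**Lemma 2.1.** *Let the density $f$ satisfy (2.9) with $0<\beta\le k+1$. For every $Z$ there is $G\in V_Z$ with*
$$G\ge f,\qquad\int G\le C,\qquad\chi^2(f,G)\le CJ_{n,\beta}(f,Z),$$
*where $C$ depends only on $d,k,L'$.*

**Proof** By Jensen's inequality,
$$\zeta_Z\le\Big(\sum_zw_zr_z^\alpha\Big)^{\beta/\alpha}\le(\#Z)^{\beta/\alpha}\min_zr_z^\beta\le e\,(d+1)^{(k+1)/2}\Big(\rho_Z^\beta+\frac1n\Big).$$
Take $G=\sum_zw_zT_z+L'\zeta_Z$. Then $0\le G-f\le2L'\zeta_Z$ by (2.9). Since $\chi^2(f,G)=\int\psi(G-f,f)$, the claim follows from (2.8). ∎

The next lemma shows that an error in the pilot estimator affects the quality of the knots with an arbitrarily small coefficient. This makes the recursion (2.2) contract.

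**Lemma 2.2.** *For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that for all densities $f,u$ and all $Z$,*
$$J_{n,\beta}(f,Z)\le C_\varepsilon J_{n,\beta}(u,Z)+\varepsilon H^2(f,u),\tag{2.10}$$
$$J_{n,\beta}\big(f,Z_{n,\beta}(u)\big)\le C_\varepsilon R_{n,\beta}(f)+\varepsilon H^2(f,u).\tag{2.11}$$

**Proof** Let $\lambda=1+\varepsilon^{-1/2}$. If $u+s\le\lambda^2(f+s)$, then $\psi(s,f)\le\lambda^2\psi(s,u)$. Otherwise
$$\sqrt u-\sqrt f\ge\sqrt{u+s}-\sqrt{f+s}\ge(\lambda-1)\sqrt s,$$
and so $\psi(s,f)\le s\le\varepsilon(\sqrt u-\sqrt f)^2$. Taking $s=\rho_Z^\beta$ and integrating gives (2.10).

By (2.10), the left side of (2.11) is at most $2C_{\varepsilon/2}R_{n,\beta}(u)+\varepsilon H^2(f,u)/2$. To bound $R_{n,\beta}(u)$, apply (2.10) with $f$ and $u$ exchanged and with $\varepsilon/(4C_{\varepsilon/2})$ in place of $\varepsilon$, and take the infimum over $Z$. This gives (2.11) with a larger constant. ∎

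## 3 Consistency

We first bound the error of (2.1) in an arbitrary model (Theorem 3.1). We then treat the estimator (2.2) (Theorem 3.2).

**Theorem 3.1.** *Let $f$ be any density and let $p=p_{\mathcal K}$ be based on $m$ observations. Let $G$ be a positive multiple of an element of $\mathcal K$, and put $\eta=\frac{\dim\mathcal K}{m+1}\int G$. Then*
$$\mathbf E\chi^2\big(\sqrt{fG},p\big)\le H^2(f,G)+\eta.\tag{3.1}$$
*If moreover $G\ge f$, then*
$$\mathbf E\chi^2(f,p)\le2\chi^2(f,G)+2\eta.\tag{3.2}$$

**Proof** We use the following lemma, proved in the appendix. It replaces the multinomial inverse moment bound of Beirlant et al. (2002).

**Lemma 3.1.** *For every $g_0\in\mathcal K$, $\ \mathbf E\int fg_0/p\le1+\dim\mathcal K/(m+1)$.*

Thus $\mathbf E\int fG/p\le\int G+\eta$. Since $\chi^2(\sqrt{fG},p)=\int fG/p-2\int\sqrt{fG}+1$, we obtain (3.1). If $G\ge f$, then
$$\frac{f(2G-f)}{p}+p\ge2\sqrt{G^2-(G-f)^2}\ge2G-\frac{2(G-f)^2}{G}.$$
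Integration gives $\chi^2(f,p)\le2\big(\int fG/p-\int G\big)+2\chi^2(f,G)$, and (3.2) follows. ∎

**Theorem 3.2.** *If the density $f$ satisfies (2.9) with $0<\beta\le k+1$, then for all $n\ge1$*
$$\mathbf E\chi^2(f,\hat f_{n,\beta})\le CR_{n,\beta}(f),$$
*where $C$ depends only on $d,k,L'$.*

**Proof** Denote the left side by $e_n$ and write $R_n=R_{n,\beta}(f)$. Condition on $X_1,\dots,X_{n'}$ and apply (3.2) to the function $G$ of Lemma 2.1. Since $\dim\mathcal K_Z\le q\,\#Z$, this gives $e_n\le C_1\mathbf EJ_{n,\beta}(f,Z)$, with $Z$ as in (2.2). By (2.11) with $\varepsilon=1/(6C_1)$,
$$e_n\le C_2R_n+e_{n'}/6 .$$
Now $R_{n'}\le3R_n$ and $e_1\le L'\le L'R_1$. Induction yields $e_n\le\max(L',2C_2)R_n$. ∎

## 4 Rate of convergence

Our main result is that the bound of Theorem 3.2 survives when $\beta$ is unknown.

**Theorem 4.1.** *Let $\hat f_n$ be the estimator (2.7). For all $0<\beta\le k+1$, $L\ge1$, $f\in\mathcal H(\beta,L)$ and $n\ge1$,*
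$$\mathbf E\chi^2(f,\hat f_n)\le CR_{n,\beta}(f).$$

**Proof** Write $R=R_{n,\beta}(f)$. We always have $\int\tilde v\le C$ and $\tilde v\ge1/n$, so $\chi^2(f,\hat f_n)\le Cn$. As $R\ge1/n$, we may assume that $n$ is large, and in particular that $n>L$. The elementary lower bound in (4.2) below gives $\ell^9/n\le CR$.

Fix $j=\lfloor\beta\ell\rfloor$, so that $\beta/2\le\beta_j\le\beta$, and put $K=16q+4(4q+1)L'$. We need two lemmas, proved in the appendix.

**Lemma 4.1.** *For large $n$, with probability at least $1-n^{-2}$,*
$$|\hat\Delta_{ij'}-\Delta_{ij'}|\le\Delta_{ij'}/2+t_{j'}\quad\text{for all }i,j'.$$

**Lemma 4.2.** *Let $U=\{f>K\max(u_{\hat\imath},\delta_j)\}$. Then $\int_Uf^2/v\le C(\Delta_{\hat\imath j}+1/n)$.*

**(a) The candidate $u_j$.** We show that $\mathbf EW\le CR$, where
$$W=t_j+\chi^2\big(\sqrt{fG_j},p\big)+H^2(f,p)+\chi^2(f,u_j)+\ell^9/n .$$
If $\rho\le1$ and $\rho^{\beta_j}\ge1/n$, then $\rho^{\beta_j-\beta}\le n^{1/(\ell\beta_j)}\le4^{1/\beta}$. Hence $\rho_Z^{\beta_j}\le4^{1/\beta}\rho_Z^\beta+1/n$ for every $Z$, and $R_{n,\beta_j}(f)\le CR$ by (2.8). Theorem 3.2 and (2.10) then give
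$$\mathbf E\chi^2(f,g_j)\le CR,\qquad\mathbf EJ_{n,\beta_j}(g_j,Z_j)\le2\,\mathbf ER_{n,\beta_j}(g_j)\le CR .$$
In particular $\mathbf Et_j\le CR$. Moreover
$$H^2(g_j,G_j)\le\int\psi(\delta_j,g_j)\le J_{n,\beta_j}(g_j,Z_j),$$
so that $\mathbf EH^2(f,G_j)\le CR$. Applying (3.1) conditionally on the first block, we get
$$\mathbf E\chi^2\big(\sqrt{fG_j},p\big)\le CR+3M/n_1\le CR.$$
Since $\sqrt{fG_j}$ lies between $f$ and $G_j$, the triangle inequality for $H$ gives $\mathbf EH^2(f,p)\le CR$.

The function $y\mapsto(f-y)^2/y$ decreases up to $f$ and increases afterwards. Where $u_j\le f$ we have $u_j\ge g_j$, and elsewhere $f<u_j\le\max(p,g_j,1/n)$. With (1.2), this yields
$$\chi^2(f,u_j)\le\chi^2(f,g_j)+4H^2(f,p)+1/n .$$
Hence $\mathbf EW\le CR$.

**(b) The selected candidate.** Work on the event of Lemma 4.1. By the Cauchy–Schwarz inequality, $\Delta_{jj'}\le\chi^2(f,u_j)$ for every $j'$. The criterion (2.5) at the index $j$ is therefore at most
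$$H^2(u_j,p)+\tfrac32\chi^2(f,u_j)\le CW.$$
At $\hat\imath$ it is at least $H^2(u_{\hat\imath},p)+\Delta_{\hat\imath j}/2-2t_j$. Using (2.6), we conclude that
$$H^2(f,v)+\Delta_{\hat\imath j}\le CW .$$

We split the integral $\chi^2(f,v)$ into three parts.

- On $\{f\le Kv\}$, it is at most $CH^2(f,v)$ by (1.2).
- On $\{Kv<f\le KG_j\}$ we have $u_{\hat\imath}<n$, hence $p\le v$ and $\sqrt{fG_j}\ge f/\sqrt K\ge2p$. Thus
$$\frac{(f-v)^2}{v}\le\frac{KfG_j}{p}\le4K\frac{(\sqrt{fG_j}-p)^2}{p}.$$
- The remaining set lies in $U$, and there $(f-v)^2/v\le f^2/v$. Lemma 4.2 applies.

Consequently $\chi^2(f,v)\le CW$. Off the event of Lemma 4.1, $\chi^2(f,v)\le Cn$. Hence $\mathbf E\chi^2(f,v)\le CR$.

**(c) Smoothing and normalization.** Since $v,\tilde v\ge1/n$,
$$|\chi^2(f,\tilde v)-\chi^2(f,v)|\le(L^2n^2+1)n^{-3}.$$
With $s=\int\tilde v\le C$, we have $\chi^2(f,\hat f_n)=s\chi^2(f,\tilde v)-(s-1)^2$. The theorem follows. ∎

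We next show that this rate is optimal at every density. For $f_0\in\mathcal H(\beta,L)$, define
$$\mathcal N_n(f_0)=\{f\in\mathcal H(\beta,L+1):\ H^2(f,f_0)\le R_{n,\beta}(f_0)\}.$$

**Theorem 4.2.** *Let $0<\beta\le k+1$. For all $n\ge n_0(d,\beta,L)$ and all $f_0\in\mathcal H(\beta,L)$,*
$$cR_{n,\beta}(f_0)\le\inf_{\tilde f}\sup_{f\in\mathcal N_n(f_0)}\mathbf EH^2(f,\tilde f)\le\sup_{f\in\mathcal N_n(f_0)}\mathbf E\chi^2(f,\hat f_n)\le CR_{n,\beta}(f_0).$$
*The infimum is over all density estimators, including those which depend on $f_0,\beta,L$.*

**Proof** Write $R=R_{n,\beta}(f_0)$. By (2.10), $R_{n,\beta}\le CR$ on $\mathcal N_n(f_0)$, so the last inequality follows from Theorem 4.1. The middle one follows from $H^2\le\chi^2$. It remains to prove the first.

Let $B(x,s)=\{y\in X:|y-x|<s\}$, and let $h(x)$ be the unique solution $s>0$ of
$$\int_{B(x,s)}\psi(s^\beta,f_0)=\frac1n .$$
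For $s\le1$ the left side is at least $s^{2\beta+d}/(L+1)$, so $h\le Cn^{-1/(2\beta+d)}$ for large $n$. Since $B(x,s)\subset B(y,s+|x-y|)$, the function $h$ is 1-Lipschitz. It is therefore bounded away from zero, which ensures that the two selections below terminate. Put $I=\int\psi(h^\beta,f_0)$.

**(a) A covering.** Choose $z_i$ successively as a minimizer of $h$ on the compact set
$$F_i=\{x\in X:\ |x-z_j|\ge2h(x)\text{ for all }j<i\},$$
until this set is empty. The resulting set $Z$ satisfies $\rho_Z\le2h$. The numbers $h(z_i)$ are nondecreasing, so the balls $B(z_i,h(z_i))$ are disjoint.

On the $i$-th ball, $h\ge h(z_i)/2$. Indeed, for $x$ in this ball either $x\in F_i$, or $2h(x)>|x-z_j|\ge h(z_i)$ for some $j<i$. By (2.8), each ball contributes at least $4^{-\beta}/n$ to $I$. Therefore
$$R\le J_{n,\beta}(f_0,Z)\le2\cdot4^\beta I .$$

**(b) A packing.** Let $\Phi(x)=\int_{B(x,h(x)/4)}\psi(h(x)^\beta,f_0(y))\,dy$, a continuous function. Choose $x_i$ successively as a maximizer of $\Phi$ on
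$$F_i'=\{x\in X:\ |x-x_j|\ge(h(x)+h_j)/2\text{ for all }j<i\},\qquad h_j=h(x_j),$$
until this set is empty. The open cubes with centers $x_i$ and radii $h_i/2$ are disjoint.

For $x\in F_i'\setminus F_{i+1}'$, we have $\Phi(x)\le\Phi(x_i)$, and the Lipschitz property gives $h_i/3<h(x)<3h_i$ and $|x-x_i|<2h_i$. So $F_i'\setminus F'_{i+1}$ is covered by at most $C$ balls $B(x,h(x)/4)$ centered in it. On such a ball, $h\le5h(x)/4$. Summing over $i$, we obtain
$$R\le CI\le C\sum_i\Phi(x_i).\tag{4.1}$$

**(c) A hypercube.** We follow the method of Assouad (1983). Fix a $C^\infty$ function $0\le\phi\le1$, equal to $1$ on $\{|x|\le1/4\}$ and supported in $\{|x|<1/2\}$. Put
$$\phi_i(x)=\varepsilon h_i^\beta\phi\big((x-x_i)/h_i\big).$$
The supports are disjoint. Hence, for a small $\varepsilon=\varepsilon(d,\beta)\le1/4$, every sum of distinct $\phi_i$ obeys the Hölder bounds of order $\beta$ with constant $1$.

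Let $a_i=H(f_0+\phi_i,f_0)$. Since $\psi(s,y)/4\le(\sqrt{y+s}-\sqrt y)^2\le\psi(s,y)$, (2.8) gives
$$\varepsilon^2\Phi(x_i)/4\le a_i^2\le\varepsilon/n\le R/4 .$$
By (4.1), after discarding some indices if necessary, $cR\le\sum a_i^2\le R$.

For a binary vector $\omega$, let $f_\omega=(f_0+\sum\omega_i\phi_i)/s_\omega$, where $s_\omega\in[1,2]$ is the normalizing constant. On square roots, this normalization is the projection onto the unit ball of $L_2(\nu)$, which is a contraction. Thus $f_\omega\in\mathcal N_n(f_0)$. Likewise, if $\omega,\omega'$ differ only at $i$, then $H^2(f_\omega,f_{\omega'})\le a_i^2\le1/(4n)$. The laws of the two samples are then within total variation distance $1/2$.

Let $\|\cdot\|_i$ be the $L_2$ norm on $B(x_i,h_i/2)$, and let $\pi_i$ be the integral of $f_0+\phi_i$ over this ball. For large $n$, $\pi_i\le(L+1)h_i^d\le1/5$. By the Cauchy–Schwarz inequality, $|s_\omega-s_{\omega'}|=\int\phi_i\le2a_i\sqrt{\pi_i}$. Hence
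$$\|\sqrt{f_\omega}-\sqrt{f_{\omega'}}\|_i\ge\frac{a_i}{\sqrt2}-\frac{|s_\omega-s_{\omega'}|}{2}\sqrt{\pi_i}\ge\frac{a_i}{2}.$$
For every estimator $\tilde f$ it follows that
$$\mathbf E_\omega\|\tilde f^{1/2}-f_\omega^{1/2}\|_i^2+\mathbf E_{\omega'}\|\tilde f^{1/2}-f_{\omega'}^{1/2}\|_i^2\ge a_i^2/16 .$$
Summing over $i$ and averaging over $\omega$ gives $\max_\omega\mathbf E_\omega H^2(f_\omega,\tilde f)\ge\sum a_i^2/32\ge cR$. ∎

Finally we evaluate the rate.

**Theorem 4.3.** *Let $f\in\mathcal H(\beta,L)$, $n\ge2$, $\theta=d/(2\beta+d)$ and $\varepsilon_n=n^{-\beta/(\beta+d)}$. Then*
$$c\,n^{-\frac{2\beta}{2\beta+d}}\le R_{n,\beta}(f)\le C\min\Big\{\varepsilon_n,\ n^{-\frac{2\beta}{2\beta+d}}\Big(\int\frac1f\Big)^{\theta}\Big\}.\tag{4.2}$$
*If $\nu(f=0)>0$, then $R_{n,\beta}(f)\ge c'\varepsilon_n$, where $c'>0$ also depends on $\nu(f=0)$. If $d=1$ or $\beta\le2$, then*
$$R_{n,\beta}(f)\asymp n^{-\frac{2\beta}{2\beta+d}}\int(f+\varepsilon_n)^{-\theta}.\tag{4.3}$$

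**Proof** A regular grid of $m^d$ knots has $J_{n,\beta}\le m^d/n+\min(m^{-\beta},m^{-2\beta}\int1/f)$. Optimizing over $m$ gives the upper bound in (4.2).

If $\#Z=N$, then $\rho_Z\ge\frac12(\nu(A)/2N)^{1/d}$ on at least half of any set $A$. With $A=X$, this gives $J_{n,\beta}\ge N/n+cN^{-2\beta/d}$. With $A=\{f=0\}$, it gives $J_{n,\beta}\ge N/n+c'N^{-\beta/d}$. Both lower bounds follow.

We turn to (4.3). Let $K_0\ge L$ be a large constant. Starting from $X$, split a dyadic cube $Q$ of side $s$ whenever $s^\beta>\varepsilon_n$ and $\sup_Qf\le K_0s^\beta$. For a terminal cube $Q=x_Q+sX$, put
$$F(t)=s^{-\beta}f(x_Q+st),\qquad\tau=\tau_Q=ns^{\beta+d}.$$
The cube $X$ is split, so $Q$ has a parent that was split. Hence $F\le2^\beta K_0$, $\varepsilon_ns^{-\beta}\le2^\beta$ and $\tau\ge2^{-\beta-d}$. If $\tau>1$, then $\sup F>K_0$. We show that both sides of (4.3) are of order $n^{-1}\sum_Q\tau_Q^\theta$.

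**(a) The shape of $F$.** Let $\kappa=\max(\underline\beta,1)$. We claim that if $\tau>1$, there are a coordinate $i$ and a nonempty set $A\subset[0,1]$ of at most $\kappa$ points such that
$$F(t)\ge c\,\operatorname{dist}(t_i,A)^\kappa.\tag{4.4}$$
The derivatives of $F$ of order $\underline\beta$ oscillate by at most $L$. If every partial derivative of order $0,\dots,\underline\beta$ took a value in $(-1,1)$, downward induction would bound $F$ by a constant independent of $K_0$. So, for large $K_0$, some derivative of order $l\le\underline\beta$ has modulus at least $1$ everywhere.

If $l=0$, (4.4) is clear. If $l=1$, then $F\ge t_i$ throughout or $F\ge1-t_i$ throughout, because $F\ge0$. If $l\ge2$, then $d=1$, and by Rolle's theorem $F$ has at most $l$ intervals of monotonicity. Let $t$ lie in one of them, and let $a$ be the endpoint where $F$ is smallest. The $l$-th finite difference from $a$ to $t$ gives $(|t-a|/l)^l\le2^lF(t)$. This proves (4.4).

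**(b) The right side of (4.3).** The contribution of $Q$ is
$$n^{-1}\tau^\theta\int(F+\varepsilon_ns^{-\beta})^{-\theta}.$$
The integrand is bounded below by a positive constant. If $\tau\le1$, it is at most $1$. If $\tau>1$, the integral is at most $C$ by (4.4), since $\kappa\theta<1$.

**(c) The lower bound.** Suppose $N$ knots lie in the interior of $Q$. Then $\rho_Z\ge cs(N+1)^{-1/d}$ on half of $Q$. So $Q$ contributes at least $N+c\tau(N+1)^{-2\beta/d}\ge c\tau^\theta$ to $nJ_{n,\beta}(f,Z)$.

**(d) The upper bound.** By scaling, it suffices to find for each $Q$ a set $Z\subset X$ with
$$\#Z+\tau\int\psi(\rho_Z^\beta,F)\le C\tau^\theta .$$
If $\tau\le1$, one knot is enough. Otherwise put $m=\tau^{1/(2\beta+d)}$ and $\sigma_j=2^{-j/(2d)}/m$, and let $j_0$ be the least $j\ge0$ with $\sigma_j\ge2^{-j}$. For $0\le j\le j_0$, take a $\sigma_j$-net of
$$Y_j=\{t\in X:\operatorname{dist}(t_i,A)\le2^{-j}\}.$$
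Since $\sigma_j\le2^{1-j}$, this needs at most $C2^{-j}\sigma_j^{-d}=Cm^d2^{-j/2}$ points. The union $Z$ of these nets has at most $Cm^d$ points.

By (4.4), the integral of $\psi(\rho_Z^\beta,F)$ over $Y_j\setminus Y_{j+1}$, $j<j_0$, is at most $Cm^{-2\beta}2^{-j(\beta/d+1-\kappa)}$. These bounds are summable, because $\beta/d+1-\kappa>0$. On $Y_{j_0}$ we use $\psi(s,y)\le s^{2-1/d}y^{-(1-1/d)}$. The definition of $j_0$ gives $\sigma_{j_0}^{2-1/d}\le m^{-2}$, and (4.4) gives $\int F^{-(1-1/d)}\le C$. Altogether $\int\psi(\rho_Z^\beta,F)\le Cm^{-2\beta}$. Since $m^d=\tau m^{-2\beta}=\tau^\theta$, the proof is complete. ∎

**Remark 4.1.** Take $d=1$ and $k\ge1$. Every density with bounded second derivative satisfies
$$\mathbf E\chi^2(f,\hat f_n)\le Cn^{-4/5}\int(f+n^{-2/3})^{-1/5}.$$
Under the assumptions of Theorem 4.1 of Beirlant et al. (2002), this is $O(n^{-4/5})$. With no condition on $1/f$, it is still $O(n^{-2/3})$. By monotone convergence, the local minimax risk for $\beta=2$ is $O(n^{-4/5})$ if and only if $\int f^{-1/5}<\infty$.

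**Remark 4.2.** Formula (4.3) does not extend to all $d$ and $\beta$, which is why (1.3) is needed. Take $d=5$, $\beta=3$ and $f(x)=3x_1^2$. The right side of (4.3) is $O(n^{-6/11})$. With $N$ knots, $\rho_Z\ge\sigma=\frac12(2N)^{-1/4}$ on half of each slice $\{x_1=t\}$. The slab $\{x_1\le\sigma^{3/2}\}$ then gives
$$J_{n,3}(f,Z)\ge N/n+\sigma^{9/2}/8\ge cn^{-9/17},$$
and $9/17<6/11$.

**Remark 4.3.** Since $H^2\le D\le\chi^2$, Theorem 4.2 shows that the three criteria have the same local minimax order on Hölder classes.

## 5 Appendix

### 5.1 Proof of Lemma 3.1

We combine a leave-one-out argument, as used by Forster and Warmuth (2002), with the homothety used by Blum and Kalai (1999) for universal portfolios.

Let $X_{m+1}$ be a further observation, and put
$$\Lambda(g)=\prod_{i=1}^{m+1}g(X_i),\qquad\Gamma(g)=\sum_{i=1}^{m+1}g_0(X_i)\prod_{l\ne i}g(X_l).$$
By (2.1) and exchangeability,
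$$\mathbf E\int\frac{fg_0}{p}=\mathbf E\frac{g_0(X_{m+1})}{p(X_{m+1})}=\frac1{m+1}\,\mathbf E\frac{\int_{\mathcal K}\Gamma\,dg}{\int_{\mathcal K}\Lambda\,dg}.\tag{5.1}$$
For $0\le t<1$, the map $g\mapsto(1-t)g+tg_0$ sends $\mathcal K$ into itself. As $\Lambda\ge0$ on $\mathcal K$,
$$\int_{\mathcal K}\Lambda\big((1-t)g+tg_0\big)\,dg\le(1-t)^{-\dim\mathcal K}\int_{\mathcal K}\Lambda\,dg,$$
with equality at $t=0$. The left side is a polynomial in $t$. Comparing right derivatives at $0$, we find
$$\int_{\mathcal K}\Gamma\,dg-(m+1)\int_{\mathcal K}\Lambda\,dg\le\dim\mathcal K\int_{\mathcal K}\Lambda\,dg .$$
Substitution in (5.1) proves the lemma. ∎

### 5.2 Proof of Lemma 4.1

Condition on the first two blocks, fix a pair of indices and drop them from the notation. Let $m\ge cn/\ell$ be the size of the subsamples. Put
$$b_A=\frac{\mu(A)-u(A)}{\sqrt{u(A)+\gamma}},\qquad\text{so that}\quad\Delta=\sum_Ab_A^2 .$$
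The statistic (2.4) equals $\langle b+\xi',b+\xi''\rangle$, where $\xi',\xi''$ are independent and centered. Their covariance matrix $\Sigma$ is dominated by the diagonal matrix with entries
$$\frac{\mu(A)}{m(u(A)+\gamma)}\le\frac{1+|b_A|/\sqrt\gamma}{m}.$$
Hence (2.4) has mean $\Delta$ and variance
$$2b^{\mathsf T}\Sigma b+\operatorname{tr}\Sigma^2\le\frac2m\Big(\Delta+\frac{\Delta^{3/2}}{\sqrt\gamma}\Big)+\frac2{m^2}\Big(\#\mathcal P+\frac\Delta\gamma\Big).$$
By Chebyshev's inequality, it differs from $\Delta$ by more than $\Delta/2+t$ with probability at most
$$C\Big(\frac1{mt}+\frac1{m\sqrt{\gamma t}}+\frac{\#\mathcal P}{m^2t^2}+\frac1{m^2\gamma t}\Big)\le C\ell^{-1/2}.$$
Here we used $nt\ge\ell^6$, $n^2\gamma t=\ell^3$ and $\#\mathcal P\le C\ell^3nt$.

The median has such a deviation only if at least $\ell+1$ of the independent copies do. This has probability at most $2^{2\ell+1}(C\ell^{-1/2})^{\ell+1}\le n^{-3}$ for large $n$. A union bound over the $M^2\le n$ pairs completes the proof. ∎

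### 5.3 Proof of Lemma 4.2

Write $u=u_{\hat\imath}$, $\delta=\delta_j$ and $\gamma=\gamma_j$. Fix a stratum $S$ of the pair $(\hat\imath,j)$, with knot $z$. Put $A_l=S_l\setminus S_{l+1}$ and $u_S=\inf_Su$. On $S$, the functions $u$ and $\delta$ vary by a factor at most $2$, and $|f-T_z|\le L'\delta$ by (2.9).

We first check that
$$\nu(S_{l+1})\le\nu(S_l)/2.\tag{5.2}$$
If $\nu(S_l)>0$, then $\|P\|=\nu(S_l)^{-1}\int_{S_l}|P|$ is a norm on $\Pi$. By Auerbach's lemma, $\Pi$ has a basis $P_1,\dots,P_q$ of unit vectors whose coordinate functionals have norm one. Thus $|P(x)|\le\|P\|\sum_a|P_a(x)|$ for every $P\in\Pi$. The last sum has mean $q$ on $S_l$ and exceeds $2q$ on $S_{l+1}$. Markov's inequality gives (5.2).

By (5.2), the sets $S_{2\ell}$ of all strata have total measure at most $n^{-2}$. As $v\ge1/n$, they contribute at most $L^2/n$ to $\int f^2/v$.

Now let $l<2\ell$ with $\nu(A_l)>0$, and put $I_l=|\int_{S_l}(f-u)|$. For $x\in A_l$, (2.3) gives
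$$f(x)\le\frac{2q}{\nu(S_l)}\int_{S_l}|T_z|+L'\delta(x)\le\frac{2qI_l}{\nu(S_l)}+4qu(x)+(4q+1)L'\delta(x).$$
On $U$, each of the last two terms is at most $f(x)/4$, by the choice of $K$. So $f\le4qI_l/\nu(S_l)$ on $U\cap A_l$. By (2.6), $v\ge u_S+\ell^2\gamma/\nu(S_l)$ on $A_l$. Therefore
$$\int_{U\cap A_l}\frac{f^2}{v}\le\frac{16q^2I_l^2}{u_S\nu(S_l)+\ell^2\gamma}.\tag{5.3}$$

Let $b_l=|\mu(A_l)-u(A_l)|/\sqrt{u(A_l)+\gamma}$ for $0\le l\le2\ell$. For $l'\ge l$, (5.2) gives $u(A_{l'})\le2^{1+l-l'}u_S\nu(S_l)$. Since $S_l$ is the union of these sets $A_{l'}$,
$$\frac{I_l}{\sqrt{u_S\nu(S_l)+\ell^2\gamma}}\le\sum_{l'=l}^{2\ell}\Big(2^{(1+l-l')/2}+\frac1\ell\Big)b_{l'} .$$
The row and column sums of these coefficients are bounded by an absolute constant. By the Cauchy–Schwarz inequality, the right sides of (5.3) thus add up to at most $C\sum_lb_l^2$. Summing over the strata gives $C\Delta_{\hat\imath j}$, which proves the lemma. ∎
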